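\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Fp}{\mathbb{F}_p}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\title{Limits of group averaging for Markov chains:\\ symmetry breaking and Kazhdan constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a $\pi$-reversible Markov kernel and let $G$ be a finite group preserving $\pi$. Choi and Wang showed that the independent-double-average $(P_{la})_{ra}$ is spectrally the best group average of $P$. We ask by how much it can beat the group-orbit average $\overline P$, which is $P$ itself when $P$ commutes with $G$. The answer is governed by the uniform Kazhdan constant $\kappa$ of $G$. If the ratio of the two spectral gaps exceeds a threshold of order $\kappa^{-2}\log(4\kappa|G|)$, then the symmetry is spontaneously broken: most of the state space splits into long-lived phases, indexed by the cosets of a proper subgroup. For transitive chains, a slightly larger ratio forces an exact system of blocks. As a consequence, for every $G$ the largest gain on vertex-transitive graphs of degree at most $2\log_2|G|$ is $\kappa^{-2}$ up to a factor $O(\log^2|G|)$, whatever the size of the graph. In bounded degree the gain is $O(|G|^2)$, which is sharp, and it is quasi-polynomial in $m$ for the symmetric group $S_m$. An example built from Reed--Solomon codes shows that a factor $(\log|G|)^{1-o(1)}$ cannot be removed from these bounds.\newline
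\textbf{Keywords}: Markov chains, group averaging, spectral gap, Kazhdan constant, symmetry breaking, vertex-transitive graphs, Cheeger's inequality\newline
\textbf{AMS 2020 subject classification}: 05C48, 05E18, 20P05, 60J10, 60J22
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns how much a Markov chain can gain from a symmetry of its target. Let a finite group $G$ act on a state space $\X$ and preserve a distribution $\pi$, and write $U_g[f](x):=f(gx)$. For a $\pi$-stationary kernel $P$ and a probability measure $\nu$ on $G\times G$, Choi and Wang \cite{CW} introduced the double average $P_{da}(G,\nu):=\E_{(g,h)\sim\nu}(U_gPU_h)$. With $\mu$ the uniform distribution on $G$, two of its main instances are
\begin{align*}
\overline P&:=\E_{g\sim\mu}(U_gPU_g^{-1}),\\
(P_{la})_{ra}&:=\E_{(g,h)\sim\mu\otimes\mu}(U_gPU_h).
\end{align*}
The first makes the dynamics commute with $G$. Many samplers commute with $G$ already, and then $\overline P=P$. The second also randomizes the state within its orbit, and it has the largest multiplicative spectral gap among all double averages \cite[Corollary 3.1]{CW}. We call the ratio of spectral gaps
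\[
R:=\frac{\lambda((P_{la})_{ra})}{\lambda(\overline P)}
\]
the \emph{gain}.

The gain can be very large. For the V-shaped target of \cite[Section 7.3]{CW}, a group of order two exchanges two deep wells, and $R$ is exponential in the size of the system. A different mechanism is at work on a long cycle, where the rotation group of order $k$ gives a gain of about $k^2$ although there are no wells. This leads to the following question.

\begin{quote}
\emph{How large a gain can a given group $G$ produce without exchanging metastable wells? In particular, how much can it gain on a chain that looks the same from every state?}
\end{quote}

We show that, up to logarithmic factors in $|G|$, the answer is $\kappa^{-2}$, where $\kappa$ is the smallest Kazhdan constant of a generating set of $G$. The algebraic structure of the group therefore matters far more than its order. A cyclic group can gain $|G|^2$, whereas $\mathbb Z_2^m$ and $\mathrm{SL}_2(\Fp)$ can gain only a power of $\log|G|$.

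\paragraph{Contributions and organization.}
Let $L:=\log(4\kappa|G|)$. None of the bounds below involves the size of the state space.

\begin{itemize}[leftmargin=2em]
\item \textbf{A large gain forces symmetry breaking.} A \emph{phase} is a set that is fixed by a proper subgroup of $G$ and is disjoint from its other translates. Let $\beta$ be the smallest escape rate of $\overline P$ from a phase. After the preliminaries of Section \ref{sec:prelim}, we prove in Section \ref{sec:general} that, on a general state space,
\[
\kappa^2\min\left\{\frac{\lambda((P_{la})_{ra})}{10^4L},\ \frac{\beta}{13}\right\}
\le\lambda(\overline P)\le 2\min\left\{\lambda((P_{la})_{ra}),\ \beta\right\}.
\]
We also show that a gain above $10^4\kappa^{-2}L$ forces a phase of small conductance.

\item \textbf{Transitive chains.} In Section \ref{sec:transitive} we show that a gain above $3\cdot10^4\kappa^{-2}L^2$ forces an exact system of blocks. For the random walk on a vertex-transitive graph of degree $d$, and any group $G$ of its automorphisms, we obtain
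\[
R\le C\kappa^{-2}\left(d+L+\min\{L,\log(32/\kappa)\}^2\right)\le C'd\,|G|^2 .
\]
We also characterize the subgroups of a finite group whose gain is bounded over all symmetric random walks on that group.

\item \textbf{Mixing times.} Section \ref{sec:mixing} transfers these bounds to total variation. In bounded degree, averaging a transitive walk over a symmetry group of bounded order neither creates nor destroys cutoff.

\item \textbf{Sharpness.} In Section \ref{sec:examples} we show that a gain of order $\kappa^{-2}$ occurs for every group, and that $|G|^2$ is the correct order for cyclic groups. For a family of affine groups, the factor $L$ is needed up to powers of $\log\log|G|$.
\end{itemize}

\subsection{Related works}

The literature on sampling modulo a symmetry mostly bounds the averaged gap from below. Orbital Markov chains were introduced in \cite{Nie}, and censored Glauber dynamics was analyzed in \cite{LLP}. Following \cite{CW}, the choice of orbits is studied in \cite{CLW,LC,CW2}. Rapid mixing after averaging is proved for an Ising star in \cite{Choi}, and for several mean-field models by Bandeira, Chen and R\"odder \cite{BCR}, who give a general criterion based on localization. The exponential gains for symmetric Ising and Potts models in these works come from wells that the group exchanges. Theorem \ref{thm:main} is a converse that holds for every chain and every finite group.

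For a group of order two, the positive set of an odd eigenfunction is a phase. This observation underlies Cheeger inequalities for double covers, such as that of \cite{Tre}, which have been extended to orthogonal and cyclic connections \cite{BSS,LLPP}. Those results concern one given representation, and do not compare the non-invariant spectrum with the invariant one. Higher-order and improved Cheeger inequalities \cite{LOT,KLLOT} extract clusters from small eigenvalues, with constants that depend on the number of eigenvalues used. They do not provide clusters permuted by $G$. Theorem \ref{thm:cheeger} has the same form as the improved Cheeger inequality of \cite{KLLOT}, with the averaged gap in place of a higher eigenvalue and $\kappa^{-2}$ in place of its index.

For transitive chains, the closest work we know is that of Mimura \cite{Mim}. He compares consecutive multi-way isoperimetric constants of a vertex-transitive graph, and shows that a ratio above $2(n+1)$ between the $(n+1)$-st and the $n$-th forces a system of $n$ blocks. Theorem \ref{thm:blocks} has a conclusion of the same type. Its hypothesis is spectral, so no square is lost to Cheeger's inequality, and its threshold can be polylogarithmic in the number of blocks. Spectral gaps of group extensions are known under structural hypotheses, for instance for semidirect products \cite{ALW}, affine groups \cite{LV}, extensions with quasirandomness properties \cite{SS}, and certain central extensions \cite{Sab}. For an arbitrary subgroup one can compare diameters through Schreier's lemma \cite{BS}, but the return to eigenvalues then costs a power of $\log|\X|$. We are not aware of an earlier comparison that is linear in the gaps, independent of $|\X|$, and valid for all subgroups.

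Our proofs borrow several ideas. Using expansion of a quotient to place a vector-valued solution near a single orbit, and then rounding, is the strategy of \cite{AKKSTV} for unique games on expanders. Lemma \ref{lem:gauss} symmetrizes the classical Gaussian embedding \cite{Sch}, and we claim no novelty for it; see \cite{BDMQV} for embeddings of orbit spaces. Embedding a homogeneous space by a whole eigenspace is standard, see for example \cite{Li}. Lemma \ref{lem:tail} follows the concentration argument of Gromov and Milman \cite{GM}.

\subsection{Notations}

Logarithms are natural unless a base is shown. The letters $C,C'$ and the constants implicit in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We put $a_+:=\max\{a,0\}$ and $k:=|G|$. Expectations and variances of functions on $\X$ are taken under $\pi$, and $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$. A \emph{representation} is always real, orthogonal and finite-dimensional.

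\section{Preliminaries}\label{sec:prelim}

Let $\X$ be a Polish space and let $P$ be a $\pi$-reversible Markov kernel on it. The finite group $G$ acts measurably and preserves $\pi$. The operator $Q:=\E_{g\sim\mu}(U_g)$ is the orthogonal projection onto the space $V$ of $G$-invariant functions. We assume that the action is nontrivial, in the sense that $V^\perp\neq\{0\}$.

The right spectral gap $\lambda(K)$ of a $\pi$-stationary kernel $K$ is the infimum of $\langle f,(I-K)f\rangle_\pi$ over mean-zero functions of unit norm. We abbreviate
\[
\lambda:=\lambda(\overline P),\qquad \Lambda:=\lambda((P_{la})_{ra}),
\]
so that $R=\Lambda/\lambda$. Both gaps are unchanged when $P$ is replaced by $(P+P^*)/2$, so reversibility is no restriction for the study of $R$.

Let $(X_0,X_1)$ be one step of $\overline P$ with $X_0\sim\pi$. For a square-integrable map $F$ from $\X$ to a separable Hilbert space, put
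\[
\Dir(F):=\tfrac12\E\|F(X_0)-F(X_1)\|^2,\qquad \Var(F):=\E\|F-\E F\|^2 .
\]
The kernel $\overline P$ commutes with every $U_g$, so it preserves $V$ and $V^\perp$. The kernel $(P_{la})_{ra}=QPQ=\overline PQ$ agrees with $\overline P$ on $V$ and vanishes on $V^\perp$. Hence $\Lambda$ is the smaller of $1$ and the infimum of $\Dir(f)/\Var(f)$ over nonconstant $f\in V$. Working coordinatewise, we get
\begin{equation}\label{eq:poincare}
\Lambda\Var(F)\le\Dir(F)\qquad\text{for every $G$-invariant }F .
\end{equation}
For $f\in V$ we have $\langle f,P_{da}f\rangle_\pi=\langle f,Pf\rangle_\pi$. As every gap is at most $2$,
\begin{equation}\label{eq:allnu}
\lambda(P_{da}(G,\nu))\le2\Lambda\qquad\text{for every }\nu .
\end{equation}
Our upper bounds on $\Lambda$ thus apply to all double averages. We shall also use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:half}
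\Var(f)\ge\tfrac12\|f\|_\pi^2\qquad\text{if }\pi(f\neq0)\le\tfrac12 .
\end{equation}

\subsection{Phases and the uniform Kazhdan constant}

\begin{definition}[Phases]
A measurable set $A$ with $\pi(A)>0$ is a \textbf{phase} if there is a proper subgroup $H<G$ such that $gA=A$ for $g\in H$ and $gA\cap A=\emptyset$ for $g\notin H$. Its \textbf{escape rate} is
\[
\lambda_A:=\inf\left\{\Dir(f):\ \|f\|_\pi=1,\ f=0\text{ outside }A\right\}.
\]
We write $\beta$ for the infimum of $\lambda_A$ over all phases.
\end{definition}

The subgroup $H$ is the unbroken part of the symmetry. On a finite space, $1-\lambda_A$ is the top eigenvalue of $\overline P$ killed on leaving $A$, so $1/\lambda_A$ is the lifetime of the phase. A phase has $[G:H]$ disjoint translates, and therefore $\pi(A)\le1/2$.

\begin{definition}[Uniform Kazhdan constant]
For a generating set $S$ of $G$, let $\kappa(G,S)$ be the infimum of $\max_{g\in S}\|gv-v\|$ over all unit vectors $v$ in representations with no nonzero fixed vector. We put
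\[
\kappa:=\min_S\kappa(G,S),\qquad L:=\log(4\kappa k).
\]
\end{definition}

In such a representation $\sum_ggv=0$, so the average of $\|gv-v\|^2$ over $G$ is $2\|v\|^2$. Consequently
\begin{equation}\label{eq:far}
\max_{g\in G}\|gv-v\|\ge\sqrt2\,\|v\| .
\end{equation}
Let $\diam(G)\le k$ be the largest diameter of a connected Cayley graph of $G$. The triangle inequality and \eqref{eq:far} give the first of the following bounds, and the others follow from it:
\begin{equation}\label{eq:kappa}
\frac{\sqrt2}{\diam(G)}\le\kappa\le2,\qquad 1\le L\le\log(8k),\qquad \kappa^{-2}L^2\le4k^2 .
\end{equation}

\subsection{Two lemmas on orbits}

\begin{lemma}\label{lem:gauss}
Let $W$ be a representation of $G$ and let $\sigma>0$. There is a $G$-invariant map $\Psi$ from $W$ to the unit sphere of a separable Hilbert space such that, for all $u,v\in W$,
\[
\|\Psi(u)-\Psi(v)\|^2\le\frac{2\|u-v\|^2}{\sigma^2},\qquad
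\langle\Psi(u),\Psi(v)\rangle\le\sum_{g\in G}e^{-\|u-gv\|^2/\sigma^2}.
\]
\end{lemma}

\begin{proof}
Let $\varphi_u\in L^2(W,dz)$ be the function $e^{-2\|z-u\|^2/\sigma^2}$, normalized to have norm one. Then $\langle\varphi_u,\varphi_v\rangle=e^{-\|u-v\|^2/\sigma^2}$. The function
\[
\Psi(u):=\Big(\frac1k\sum_{g}\varphi_{gu}^2\Big)^{1/2}
\]
has norm one and depends only on the orbit of $u$. Pointwise in $z$,
\[
\frac1k\sum_g\varphi_{gu}\varphi_{gv}\le\Psi(u)\Psi(v)\le\frac1k\sum_{g,h}\varphi_{gu}\varphi_{hv}.
\]
Integrating the left inequality gives $\langle\Psi(u),\Psi(v)\rangle\ge1-\|u-v\|^2/\sigma^2$, which is the first claim. Integrating the right inequality gives the second.
\end{proof}

The next lemma identifies the scale at which an orbit falls apart into clusters.

\begin{lemma}\label{lem:orbit}
Let $W$ be a representation with no nonzero fixed vector, and let $v\in W$ satisfy $\|v\|\ge3/4$. Let $s$ be the smallest number such that $\{g:\|gv-v\|\le s\}$ generates $G$, and let $H$ be the subgroup generated by $\{g:\|gv-v\|<s\}$.
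\begin{enumerate}[label=(\roman*)]
\item We have $s\ge\kappa\|v\|$ and $H\neq G$. For distinct cosets $c,c'\in G/H$, the sets $cv$ and $c'v$ are at distance at least $s$.
\item For every $u\in W$ and $r\ge0$, at most $k(4r+s)$ elements $g\in G$ satisfy $\|gv-u\|\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item (i), the bound on $s$ is the definition of $\kappa$, and $H$ is proper because $s$ is minimal and $G$ is finite. If $g\in c$ and $g'\in c'$, then $g^{-1}g'\notin H$, so $\|g'v-gv\|\ge s$.

For item (ii), let $n$ be the number of $g$ with $\|gv-v\|\le2r$. If $g_0v$ and $gv$ are both within $r$ of $u$, then $g_0^{-1}g$ is one of these $n$ elements. It is therefore enough to bound $n$.

By \eqref{eq:far}, there is a path in $Gv$, with steps of length at most $s$, from $v$ to a point at distance at least $1$ from $v$. For each integer $0\le j\le1/(4r+s)$, let $v_j$ be the first point of the path at distance at least $j(4r+s)$ from $v$. Its distance from $v$ is less than $j(4r+s)+s$, so the points $v_j$ are more than $4r$ apart. The closed balls of radius $2r$ around them are disjoint, and each contains $gv$ for exactly $n$ elements $g$. There are at least $1/(4r+s)$ such balls, and hence $n\le k(4r+s)$.
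\end{proof}

\section{Improvement of $(P_{la})_{ra}$ over $\overline P$}\label{sec:general}

In this section we prove that a large gain forces long-lived phases. The main step shows that a slowly varying equivariant map takes most of its values near a single orbit, at a distance smaller than the separation of the clusters of that orbit.

\begin{proposition}[Concentration near one orbit]\label{prop:conc}
Assume $\Lambda>0$. Let $W$ be a representation with no nonzero fixed vector, and let $F:\X\to W$ satisfy $F(gx)=gF(x)$ and $\E\|F\|^2=1$. Suppose that
\[
\Dir(F)\le\varepsilon^2\Lambda,\qquad\text{where}\quad 0<\varepsilon\le\frac{\kappa}{100\sqrt L}.
\]
Then there is $x_0\in\X$ such that $v:=F(x_0)$ has norm at least $3/4$ and, with $s$ as in Lemma \ref{lem:orbit} and $D(x):=\dist(F(x),Gv)$,
\begin{equation}\label{eq:conc}
\pi(D<s/16)\ge\tfrac13,\qquad \E D\le s/8,\qquad \Var(D)\le\varepsilon^2\le(s/75)^2 .
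\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:poincare}, every $G$-invariant $b$-Lipschitz map $\psi$ from $W$ to a separable Hilbert space satisfies
\begin{equation}\label{eq:lip}
\Var(\psi\circ F)\le b^2\varepsilon^2 .
\end{equation}
We first apply this to the norm. As $\varepsilon\le1/50$, we get $\E\|F\|\ge\sqrt{1-\varepsilon^2}\ge0.95$, and Chebyshev's inequality gives $\pi(\|F\|<3/4)\le0.01$.

Next we apply \eqref{eq:lip} to the map $\Psi$ of Lemma \ref{lem:gauss}, with $\sigma^2=8\varepsilon^2$. The mean $\zeta:=\E(\Psi\circ F)$ satisfies $1-\|\zeta\|^2\le1/4$. The function $x\mapsto\langle\zeta,\Psi(F(x))\rangle$ is at most $1$ and has mean at least $3/4$, so it is at least $1/2$ on a set of measure at least $1/2$. Choose $x_0$ in this set with $\|F(x_0)\|\ge3/4$. By Lemma \ref{lem:gauss},
\begin{equation}\label{eq:overlap}
\E\min\{1,\Sigma(F)\}\ge\frac12,\qquad\text{where}\quad \Sigma(u):=\sum_{g\in G}e^{-\|u-gv\|^2/\sigma^2}.
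\end{equation}

Write $s=a\kappa$, so that $a\ge3/4$ and $\varepsilon\le\kappa/100\le s/75$. Since $\log(2a)\le a^2$ and $L\ge1$,
\[
\log(8ks)=L+\log(2a)\le3a^2L\le\frac{s^2}{2048\,\varepsilon^2}=\frac{(s/16)^2}{\sigma^2}.
\]
Hence $z:=e^{-(s/16)^2/\sigma^2}$ is at most $1/(8ks)$. Also $z\le1/8$, because $ks\ge1$ by \eqref{eq:kappa}.

Suppose that $\dist(u,Gv)\ge s/16$. We group the terms of $\Sigma(u)$ according to the integer part $j\ge1$ of $16\|u-gv\|/s$. By Lemma \ref{lem:orbit}(ii), the $j$-th group has at most $ks(j+5)/4$ terms. Therefore
\[
\Sigma(u)\le ks\sum_{j\ge1}\frac{j+5}{4}z^{j^2}\le2ksz\le\frac14 .
\]
With $p:=\pi(D<s/16)$, inequality \eqref{eq:overlap} now gives $1/2\le p+(1-p)/4$, that is, $p\ge1/3$. Finally, $\Var(D)\le\varepsilon^2$ by \eqref{eq:lip}. Together with $p\ge1/3$, this yields $\E D\le s/16+\sqrt3\,\varepsilon\le s/8$.
\end{proof}

Whenever Proposition \ref{prop:conc} is applied, we take $H$ from Lemma \ref{lem:orbit} and define
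\[
f_c(x):=\big(s/2-\dist(F(x),cv)\big)_+\quad(c\in G/H),\qquad \Delta:=\|F(X_0)-F(X_1)\| .
\]
By Lemma \ref{lem:orbit}(i), the functions $f_c$ have disjoint supports and sum to $(s/2-D)_+$. They satisfy $f_{gc}(gx)=f_c(x)$. Hence, for $t\ge0$, the set $\{f_H>t\}$ is a phase as soon as it has positive measure. Moreover,
\begin{equation}\label{eq:fc}
\sum_{c\in G/H}|f_c(x)-f_c(y)|\le\|F(x)-F(y)\| .
\end{equation}
This is clear when only one coset contributes. If $f_c(x)>0$ and $f_{c'}(y)>0$ with $c\ne c'$, the left side equals $s-\dist(F(x),cv)-\dist(F(y),c'v)$, and \eqref{eq:fc} follows from $\dist(cv,c'v)\ge s$.

\subsection{Comparison of spectral gap}

\begin{theorem}[A large gain forces symmetry breaking]\label{thm:main}
Suppose that
\begin{equation}\label{eq:eta}
\lambda<\eta\le\frac{\kappa^2\Lambda}{10^4L}.
\end{equation}
Then there is a phase $A$ with
\[
\lambda_A\le\frac{13\eta}{\kappa^2},\qquad \pi(GA)\ge1-\frac{13\eta}{\kappa^2\Lambda}.
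\]
Consequently, for every $P$ and $G$,
\begin{equation}\label{eq:twosided}
\kappa^2\min\left\{\frac{\Lambda}{10^4L},\ \frac\beta{13}\right\}\le\lambda\le2\min\{\Lambda,\beta\}.
\end{equation}
\end{theorem}

\begin{proof}
Since $\lambda<\eta<\Lambda$ and $\overline P$ preserves $V$ and $V^\perp$, there is $f\in V^\perp$ with $\|f\|_\pi=1$ and $\Dir(f)\le\eta$. Replacing $f$ by $f-Qf$, we may assume that $Qf$ vanishes everywhere. Let $W$ be the space of functions on $G$ with sum zero, on which $G$ acts by left translation, and put
\[
F(x):=k^{-1/2}\big(f(g^{-1}x)\big)_{g\in G}.
\]
This map is equivariant, and it satisfies $\E\|F\|^2=1$ and $\Dir(F)=\Dir(f)\le\eta$. Thus Proposition \ref{prop:conc} applies with $\varepsilon^2=\eta/\Lambda$.

By \eqref{eq:fc}, we have $\sum_c\Dir(f_c)\le\eta$. By \eqref{eq:conc} and $s\ge3\kappa/4$,
\[
\sum_c\|f_c\|_\pi^2=\|(s/2-D)_+\|_\pi^2\ge(s/2-\E D)^2\ge(3s/8)^2\ge\kappa^2/13 .
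\]
In each of these two sums, the terms are equal by symmetry. Hence $A:=\{f_H>0\}$ is a phase with $\lambda_A\le13\eta/\kappa^2$. The complement of $GA$ is $\{D\ge s/2\}$. By Chebyshev's inequality, its measure is at most $\varepsilon^2/(3s/8)^2\le13\varepsilon^2/\kappa^2$.

If $\lambda<\kappa^2\Lambda/(10^4L)$, we let $\eta\downarrow\lambda$ and obtain $\beta\le13\lambda/\kappa^2$. This proves the lower bound in \eqref{eq:twosided}. For the upper bound, $\lambda\le2\Lambda$ is a case of \eqref{eq:allnu}, and $\lambda\le2\beta$ follows from \eqref{eq:half}.
\end{proof}

\subsection{Comparison with the Cheeger constant}

The Cheeger constant $\Phi(\overline P)$ is the infimum of $\Prob(X_1\notin A\mid X_0\in A)$ over sets with $0<\pi(A)\le1/2$. Cheeger's inequality bounds it by $\sqrt{2\lambda}$. When the gain is large, there is a bound that is linear in $\lambda$, and it is achieved by a phase.

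\begin{theorem}\label{thm:cheeger}
Under \eqref{eq:eta}, there is a phase $B$ with $\pi(GB)\ge0.98$ and
\[
\Prob(X_1\notin B\mid X_0\in B)\le\frac{100\,\eta}{\kappa^2\sqrt\Lambda}.
\]
Consequently, whenever $\lambda>0$,
\[
R\le10^4\max\left\{\frac{L}{\kappa^2},\ \frac{\lambda}{\kappa^4\,\Phi(\overline P)^2}\right\}.
\]
\end{theorem}

\begin{proof}
We keep the objects of the previous proof. Put $h_c:=\min\{f_c,s/4\}$, and put $B_t:=\{f_H>t\}$ for $0<t<s/4$. By \eqref{eq:conc},
\[
\pi(D>s/4)\le64\varepsilon^2/s^2\le0.02 .
\]
Since $GB_t\supseteq\{D\le s/4\}$, each $B_t$ is a phase with $[G:H]\,\pi(B_t)=\pi(GB_t)\ge0.98$.

Let $Y:=\sum_c|h_c(X_0)-h_c(X_1)|$. Then $Y\le\Delta$ by \eqref{eq:fc}. If $D(X_0)$ and $D(X_1)$ are both at most $s/4$, then $Y\in\{0,s/2\}$, so $Y=2Y^2/s\le2\Delta^2/s$. Using the layer-cake formula, reversibility, and then the Cauchy--Schwarz inequality, we get
\begin{align*}
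[G:H]\int_0^{s/4}\Prob(X_0\in B_t,\,X_1\notin B_t)\,dt=\frac12\E Y
&\le\frac{\E\Delta^2}{s}+\E\big(\Delta\mathbf 1_{\{D(X_0)>s/4\}}\big)\\
&\le\frac{2\eta}{s}+\sqrt{2\eta}\,\frac{8\varepsilon}{s}
\le\frac{(2+8\sqrt2)\,\eta}{s\sqrt\Lambda},
\end{align*}
where the last step uses $\Lambda\le1$. Some $t$ therefore satisfies
\[
\Prob(X_1\notin B_t\mid X_0\in B_t)\le\frac{55\,\eta}{s^2\sqrt\Lambda}\le\frac{100\,\eta}{\kappa^2\sqrt\Lambda}.
\]
If $R>10^4L/\kappa^2$, we let $\eta\downarrow\lambda$ and obtain $\Phi(\overline P)\le100\lambda/(\kappa^2\sqrt\Lambda)$. This rearranges to the last claim.
\end{proof}

\begin{remark}
Suppose that a family of chains satisfies a Buser-type inequality $\lambda\le b\,\Phi(\overline P)^2$. Then Theorem \ref{thm:cheeger} bounds the gain on that family in terms of $b$ and $G$ alone.
\end{remark}

\section{Transitive chains: exact blocks and bounded gain}\label{sec:transitive}

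In this section $\X$ is finite and $\overline P$ is irreducible. Let $\Gamma$ be the group of all permutations $\gamma$ of $\X$ with $\overline P(\gamma x,\gamma y)=\overline P(x,y)$, and assume that $\Gamma$ is transitive. Then $\pi$ is uniform. The group $G$ acts through a subgroup of $\Gamma$, which need not be normal, and its action need not be free.

The phases of Theorem \ref{thm:main} are separated by a region of small measure. We use transitivity to show that this region is empty. The first step is an exponential bound on its measure.

Suppose that $R\ge10^4L/\kappa^2$. Let $W$ be the eigenspace of $I-\overline P$ for the eigenvalue $\lambda$, with orthonormal basis $u_1,\dots,u_m$. Since $\lambda<\Lambda$, it contains no nonzero $G$-invariant function. Define
\[
F(x):=m^{-1/2}\sum_{i=1}^mu_i(x)\,u_i\in W .
\]
The group $\Gamma$ acts on $W$ by $\gamma u:=u\circ\gamma^{-1}$. The map $F$ is $\Gamma$-equivariant, because $\langle F(x),u\rangle_\pi=m^{-1/2}u(x)$ for $u\in W$. We have $\E\|F\|^2=1$ and $\Dir(F)=\lambda$, so transitivity gives
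\begin{equation}\label{eq:hom}
\|F(x)\|=1,\qquad\sum_y\overline P(x,y)\|F(x)-F(y)\|^2=2\lambda\qquad\text{for every }x\in\X .
\end{equation}
We apply Proposition \ref{prop:conc} with $\varepsilon:=R^{-1/2}$ and use the resulting $x_0,v,s,D$ and $f_c$. As $\|v\|=1$, we now have $s\ge\kappa$.

\begin{lemma}\label{lem:tail}
If $R\ge10^4L/\kappa^2$, then $\pi(D>s/4+w)\le2e^{-w/(3\varepsilon)}$ for every $w\ge0$.
\end{lemma}

\begin{proof}
Let $t\ge s/4$. Markov's inequality and \eqref{eq:conc} give $\pi(D>t)\le1/2$. The function $\psi:=\min\{(D-t)_+,4\varepsilon\}$ is $G$-invariant, and by reversibility and \eqref{eq:hom},
\[
\Dir(\psi)\le\E\big(\Delta^2\mathbf 1_{\{D(X_0)>t\}}\big)=2\lambda\,\pi(D>t).
\]
It follows from \eqref{eq:half} and \eqref{eq:poincare} that
\[
8\varepsilon^2\,\pi(D>t+4\varepsilon)\le\Var(\psi)\le2\varepsilon^2\,\pi(D>t).
\]
Iterating, we obtain $\pi(D>s/4+w)\le\frac12\,4^{-\lfloor w/(4\varepsilon)\rfloor}\le2e^{-w/(3\varepsilon)}$.
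\end{proof}

\begin{theorem}[Exact blocks]\label{thm:blocks}
If $R>3\cdot10^4L^2/\kappa^2$, then $\X$ has a partition into at least two blocks with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The blocks are permuted by $\Gamma$, and they are permuted transitively by $G$.
\item From every state, one step of $\overline P$ leaves the current block with probability at most $32\lambda/\kappa^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $D\le3s/8$ everywhere. Suppose that $r:=D(y)>3s/8$ for some $y$. Replacing $y$ by a translate, we may assume $\|F(y)-v\|=r$.

By transitivity, the sets $B_x:=\{x':\|F(x')-F(x)\|<s/16\}$ all have the same measure. This measure is at least $1/(3k)$, since the $k$ sets $B_{gx_0}$ cover $\{D<s/16\}$. If $x\in B_{gy}$, then $\|F(x)-gv\|<r+s/16$. By Lemma \ref{lem:orbit}(ii), a given $x$ thus lies in $B_{gy}$ for at most $k(4r+5s/4)\le8kr$ elements $g$. Hence
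\[
\pi\Big(\bigcup_{g\in G}B_{gy}\Big)\ge\frac1{24kr}.
\]
On this union $D>r-s/16\ge s/4+r/6$, so Lemma \ref{lem:tail} bounds its measure by $2e^{-r/(18\varepsilon)}$. Writing $r=a\kappa$ with $a>3/8$, we deduce that
\[
\frac{a\kappa}{18\varepsilon}\le\log(48kr)=L+\log(12a)\le\frac83aL+\frac{12}{e}a\le8aL .
\]
This says $R\le144^2L^2/\kappa^2$, contrary to the hypothesis.

Every $x$ therefore has a unique coset $c(x)$ with $f_{c(x)}(x)\ge s/8$. By \eqref{eq:fc}, $\|F(x)-F(y)\|\ge s/4$ whenever $c(x)\ne c(y)$. Join $x$ and $y$ when $\|F(x)-F(y)\|<s/4$, and take the connected components of this graph as blocks. They are permuted by $\Gamma$. The map $c$ is constant on each block and satisfies $c(gx_0)=gH$, so there are at least two blocks.

By \eqref{eq:hom} and Markov's inequality, a step leaves its block with probability at most $2\lambda/(s/4)^2\le32\lambda/\kappa^2$. This is item (ii).

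Suppose that $G$ were not transitive on the blocks. Then some $G$-invariant union $E$ of blocks would have $0<\pi(E)\le1/2$. Item (ii) gives $\Dir(\mathbf 1_E)\le32\lambda\pi(E)/\kappa^2$, so \eqref{eq:poincare} and \eqref{eq:half} give $R\le64/\kappa^2$. This contradiction completes item (i).
\end{proof}

Blocks that are rarely left can exist only if the chain has rare transitions. Let $\Gamma_x$ be the stabilizer of $x$, and let $d$ be any number such that
\begin{equation}\label{eq:d}
\overline P(x,\Gamma_xy)\ge1/d\qquad\text{whenever }x\ne y\text{ and }\overline P(x,y)>0 .
\end{equation}
For a simple random walk one may take $d$ to be the degree, or $d=1$ if the graph is arc-transitive. We put
\[
M:=\max\left\{L,\ \min\{L,\log(32/\kappa)\}^2\right\},\qquad\text{so that}\quad L\le M\le L^2 .
\]

\begin{theorem}[Bounded gain]\label{thm:transitive}
Under \eqref{eq:d},
\[
\lambda\ge\kappa^2\min\left\{\frac{\Lambda}{3\cdot10^4M},\ \frac1{32d}\right\}.
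\]
\end{theorem}

\begin{proof}
Suppose, for a contradiction, that $R>3\cdot10^4M/\kappa^2$ and $\lambda<\kappa^2/(32d)$.

If $L\le\log(32/\kappa)$, then $M=L^2$, and Theorem \ref{thm:blocks} gives blocks that are left with probability less than $1/d$. By irreducibility, some possible transition $(x,y)$ leaves a block. The whole set $\Gamma_xy$ then lies outside the block of $x$, which contradicts \eqref{eq:d}.

Otherwise $M\ge\log^2(32/\kappa)$. Lemma \ref{lem:tail} still applies, because $M\ge L$. The distance $\|F(x)-F(\cdot)\|$ is constant on $\Gamma_xy$. Hence \eqref{eq:hom} and \eqref{eq:d} give $\Delta^2\le2d\lambda<s^2/16$ almost surely.

Put $h_c:=\min\{f_c,s/8\}$. If $D(X_0)$ and $D(X_1)$ are both at most $3s/8$, then $\sum_c|h_c(X_0)-h_c(X_1)|$ is $0$ or $s/4$. By \eqref{eq:fc} it is at most $\Delta<s/4$, so it is $0$. It follows that
\[
\sum_c\Dir(h_c)\le\E\big(\Delta^2\mathbf 1_{\{D(X_0)>3s/8\}}\big)=2\lambda\,\pi(D>3s/8)\le4\lambda e^{-s/(24\varepsilon)} .
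\]
On the other hand, each $h_c$ is supported on a phase, and $\pi(D\le3s/8)\ge1/2$. By the definition of $\lambda$ and \eqref{eq:half},
\[
\sum_c\Dir(h_c)\ge\frac\lambda2\sum_c\|h_c\|_\pi^2\ge\frac{\lambda s^2}{256}.
\]
Thus $s/\varepsilon\le48\log(32/s)$. Since $s\ge\kappa$, we get $R\le48^2M/\kappa^2$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:graph}
Let $P$ be the simple random walk on a finite connected vertex-transitive graph of degree $d$, and let $G$ act by automorphisms. Then
\[
R\le\kappa^{-2}\max\{32d,\ 3\cdot10^4M\},\qquad
\frac1{\lambda(P)}\le C|G|^2\left(\frac1{\lambda((P_{la})_{ra})}+d\right).
\]
If the graph is arc-transitive, $d$ may be replaced by $1$.
\end{corollary}

\begin{proof}
Here $\overline P=P$. Apply Theorem \ref{thm:transitive}, using $\Lambda\le1$ for the first bound and \eqref{eq:kappa} for the second.
\end{proof}

For random walks on a group with arbitrary weights, Theorem \ref{thm:blocks} decides exactly when the gain is bounded.

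\begin{corollary}\label{cor:frattini}
Let $G$ be a nontrivial subgroup of a finite group $T$, acting by left multiplication. Consider all irreducible walks $P(x,y)=\rho(x^{-1}y)$ on $T$, where $\rho$ is a symmetric probability measure. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item No proper subgroup $J<T$ satisfies $GJ=T$.
\item Every such walk has $R\le3\cdot10^4L^2/\kappa^2$.
\item The gain is bounded over all such walks.
\end{enumerate}
\end{corollary}

\begin{proof}
A partition of $T$ that is invariant under left multiplication consists of the left cosets of a subgroup $J$. The group $G$ permutes these cosets transitively exactly when $GJ=T$. Thus (i) implies (ii) by Theorem \ref{thm:blocks}, and clearly (ii) implies (iii).

If $GJ=T$ with $J$ proper, let $\rho$ be the mixture of the uniform distributions on $J$ and $T$ with weights $1-\delta$ and $\delta$. Then $\lambda=\delta$. Since $P$ maps every $G$-invariant function to a constant, $\Lambda=1$. Letting $\delta\downarrow0$ shows that (iii) fails.
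\end{proof}

Condition (i) holds, for example, when $G$ lies in the Frattini subgroup of $T$, or when $T$ has no proper subgroup of index at most $|G|$.

\section{Mixing time comparison between $\overline P$ and $(P_{la})_{ra}$}\label{sec:mixing}

In this section $\X$ is finite, and $\overline P$ is irreducible and positive semidefinite. For a $\pi$-stationary kernel $K$, let
\[
t_{\mathrm{mix},1}(K,\delta):=\min\Big\{t\ge1:\ \max_x\sum_y|K^t(x,y)-\pi(y)|\le\delta\Big\}.
\]
The following elementary estimate turns the lower bounds on $\lambda$ in Theorems \ref{thm:main} and \ref{thm:transitive} into bounds on the number of steps that averaging can save.

\begin{proposition}\label{prop:mixing}
For $0<\delta<1$,
\begin{align*}
t_{\mathrm{mix},1}((P_{la})_{ra},\delta)&\le t_{\mathrm{mix},1}(\overline P,\delta),\\
t_{\mathrm{mix},1}(\overline P,2\delta)&\le t_{\mathrm{mix},1}((P_{la})_{ra},\delta)+\left\lceil\lambda^{-1}\log(\sqrt k/\delta)\right\rceil .
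\end{align*}
\end{proposition}

\begin{proof}
Let $h$ be the density of $\overline P^{\,t}(x,\cdot)$ with respect to $\pi$, and write $\|\cdot\|_1$ for the norm of $L^1(\pi)$. Since $((P_{la})_{ra})^t=\overline P^{\,t}Q$, the averaged chain has density $Qh$ at time $t$. The first inequality holds because $Q$ is a contraction of $L^1(\pi)$.

For the second, put $h_1:=h/\max\{1,Qh\}$. Since $h\le k\,Qh$, we have $0\le h_1\le\min\{h,k\}$, and so $\Var(h_1)\le k$. Also
\[
1-\E h_1=\|h-h_1\|_1=\E(Qh-1)_+=\tfrac12\|Qh-1\|_1 .
\]
Writing $h-1=(h-h_1)+(h_1-\E h_1)+(\E h_1-1)$, we obtain
\[
\|\overline P^{\,n}h-1\|_1\le\|Qh-1\|_1+\sqrt k\,e^{-\lambda n},
\]
which gives the claim.
\end{proof}

\begin{corollary}
Consider lazy simple random walks $P$ on connected vertex-transitive graphs of bounded degree and diverging size, with groups $G$ of automorphisms of bounded order. Then $P$ exhibits cutoff if and only if $(P_{la})_{ra}$ does, and in that case their mixing times are asymptotically equal.
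\end{corollary}

\begin{proof}
Both chains have boundedly many moves from each state, so both mixing times diverge. By Theorem \ref{thm:transitive}, $\lambda$ and $\Lambda$ have the same order. For either kernel $K$, we have $t_{\mathrm{mix},1}(K,\delta)\ge(\lambda(K)^{-1}-1)\log(1/\delta)$ by \cite[Theorem 12.5]{LP}. Cutoff for $K$ therefore implies that $1/\lambda$ is negligible compared with the mixing time of $K$. Now apply Proposition \ref{prop:mixing}.
\end{proof}

\section{Examples and applications}\label{sec:examples}

We first evaluate the bounds for some familiar groups, and then show that both factors in the threshold $\kappa^{-2}L$ are needed.

\subsection{Large groups with small gain}

Let $G$ act by automorphisms on a connected vertex-transitive graph of degree $d$. Corollary \ref{cor:graph} gives the following bounds for the simple random walk.

\begin{itemize}
\item \textbf{Abelian groups of exponent $q$.} Every generating set contains one of size at most $\log_2k$. Each nontrivial character sends one of these generators to distance at least $4/q$ from $1$. Decomposing a representation into characters and summing over the generators gives $\kappa^{-2}\le q^2\log_2(k)/16$. For $G=\mathbb Z_2^m$, this yields $R=O(m(m+d))$.

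\item \textbf{Symmetric groups.} Helfgott and Seress \cite{HS} proved that $\diam(S_m)\le\exp(C\log^4m\,\log\log m)$ for $m\ge3$. By \eqref{eq:kappa}, $R\le d\exp(C'\log^4m\,\log\log m)$, although $|G|=m!$.

\item \textbf{The groups $\mathrm{SL}_2(\Fp)$.} Helfgott \cite{Hel} proved that $\diam(\mathrm{SL}_2(\Fp))\le C(\log p)^C$. Hence $R\le C'd(\log|G|)^{C'}$.
\end{itemize}

\subsection{Block reversals on the $n$-cycle}

Let $P$ be the simple random walk on the cycle $\{0,\dots,n-1\}$, where $n=2^m$ and $m\ge3$. The block reversals of \cite[Section 7.4]{CW} are the maps $x\mapsto x\oplus(2^j-1)$ for $1\le j\le m$, where $\oplus$ is bitwise addition. They form a basis of a transitive group $G\cong\mathbb Z_2^m$, so $\Lambda=1$.

In this example $\overline P\ne P$. Counting the edges of the cycle by the number of bits they change shows that $\overline P$ applies the $j$-th reversal with probability $2^{-j}$ for $j<m$, and the last one with probability $2^{1-m}$. Hence $\lambda=4/n$ and $R=n/4$.

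For large $n$ this is far above $\kappa^{-2}L^2=O(\log^3n)$, so Theorem \ref{thm:blocks} predicts blocks that are rarely left. Indeed, $\overline P$ leaves each of the four dyadic quarters of the cycle with probability $4/n$. The example also shows that the term involving $d$ cannot be dropped from Theorem \ref{thm:transitive}.

\subsection{Sharpness of the factor $\kappa^{-2}$}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}[label=(\roman*)]
\item Every nontrivial finite group $G$ acts by automorphisms on a connected Cayley graph of degree at most $2\log_2k$ whose simple random walk satisfies
\[
\Lambda=1,\qquad\beta\ge\frac1{2\log_2k},\qquad\lambda\le\frac{\kappa^2}2 .
\]
\item Let $G=\mathbb Z_k$ act by rotations on the cycle of length $km$, with $m\ge4$. The simple random walk satisfies $\min\{\Lambda,\beta\}/\lambda\in\Theta(k^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
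For item (i), choose $S$ with $\kappa(G,S)=\kappa$. Removing redundant generators cannot increase $\kappa(G,S)$, so we may assume $|S|\le\log_2k$. Let $P$ multiply on the right by a uniform element of $S\cup S^{-1}$, and let $G$ act on itself on the left. This action is transitive, so $\Lambda=1$.

For a unit vector $v$ in a representation without nonzero fixed vectors, the map $x\mapsto xv$ has variance $1$ and Dirichlet form at most $\frac12\max_{g\in S}\|gv-v\|^2$. Hence $\lambda\le\kappa^2/2$. A phase is a coset of a proper subgroup, so at least one generator leads out of it from each of its points. This gives the bound on $\beta$.

For item (ii), we have $\lambda\in\Theta((km)^{-2})$. The invariant functions are the functions on a cycle of length $m$, so $\Lambda\in\Theta(m^{-2})$. The rotation by $m$ generates $G$, so no phase contains both $x$ and $x+m$. A phase is thus a union of non-adjacent arcs of at most $m$ points, and its escape rate is at least a constant multiple of $m^{-2}$.
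\end{proof}

Combining item (i) with Corollary \ref{cor:graph} answers the second question of the introduction.

\begin{corollary}\label{cor:answer}
Let $G$ be a nontrivial finite group. The supremum of the gain of the simple random walk, over all actions of $G$ by automorphisms on connected vertex-transitive graphs of degree at most $2\log_2|G|$, lies between $2\kappa^{-2}$ and $C\kappa^{-2}\log^2|G|$.
\end{corollary}

\subsection{Sharpness of the logarithm: a Reed--Solomon example}

One might hope that the factor $L$ comes only from the counting in Proposition \ref{prop:conc}. The next result rules this out, for both Theorem \ref{thm:main} and Theorem \ref{thm:transitive}.

\begin{proposition}\label{prop:RS}
There are groups $G$ of arbitrarily large order, and transitive chains $P=\overline P$ satisfying \eqref{eq:d} with $d=2$, such that
\[
\kappa^{-1}\le(\log\log|G|)^C,\qquad
\frac{\min\{\Lambda,\beta\}}{\lambda}\ge\frac{\log|G|}{C\log\log|G|}.
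\]
\end{proposition}

\begin{proof}
Let $p$ be a large prime and let $t:=\lfloor\sqrt p/4\rfloor$. Let $\X$ be the space of functions $x:\Fp^2\setminus\{0\}\to\Fp$ such that $x(\alpha w)=\alpha^tx(w)$ for $\alpha\ne0$. Choosing one vector on each line through the origin identifies $\X$ with $\Fp^{p+1}$. Let $P$ be the Gibbs sampler for the uniform distribution, which resamples one uniformly chosen coordinate.

Let $N\subset\X$ be the space of binary forms of degree $t$, which is a Reed--Solomon code of dimension $t+1$. The group $G:=N\rtimes\mathrm{SL}_2(\Fp)$ acts by $x\mapsto c+x\circ a^{-1}$ and commutes with $P$. The Hamming graph is arc-transitive, so \eqref{eq:d} holds with $d=2$. Note that $\log|G|\in\Theta(t\log p)$ and $\log\log|G|\in\Theta(\log p)$.

\medskip
\textbf{Step 1: an exponential sum.} Let $\chi$ be a nontrivial additive character of $\Fp$. We claim that, for every nonzero $c\in N$ and every nonzero linear functional $\xi$ on $N$,
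\begin{equation}\label{eq:bias}
\left|\E_{a\in\mathrm{SL}_2(\Fp)}\,\chi\big(\xi(c\circ a)\big)\right|\le\frac12 .
\end{equation}
Write $a=a_1u_za_2$, where $a_1,a_2\in\mathrm{SL}_2(\Fp)$ and $z\in\Fp$ are independent and uniform, and $u_z(w_1,w_2):=(w_1+zw_2,w_2)$. Then $\xi(c\circ a)$ is a polynomial in $z$ of degree at most $t$. Its coefficient of $z^t$ is
\[
c\big(a_1(1,0)\big)\cdot\xi\big((\alpha_1w_1+\alpha_2w_2)^t\big),
\]
where $(\alpha_1,\alpha_2)$ is the second row of $a_2$.

Each factor is a nonzero binary form of degree $t$, evaluated at a uniform nonzero vector. For the second factor we use that the binomial coefficients $\binom tj$ are nonzero modulo $p$. Each factor therefore vanishes with probability at most $t/(p+1)$. Weil's bound \cite{Weil} states that $|\sum_z\chi(q(z))|\le(t-1)\sqrt p$ for a polynomial $q$ of degree $t$ with $1\le t<p$. So the left side of \eqref{eq:bias} is at most $2t/(p+1)+t/\sqrt p\le1/2$.

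In particular, no nonzero functional vanishes on the orbit of $c$. The orbit of every nonzero $c$ thus spans $N$.

\medskip
\textbf{Step 2: the Kazhdan constant.} Let $S$ generate $G$, and put $\ell:=\diam(\mathrm{SL}_2(\Fp))$. Let $v$ be a unit vector in a representation without nonzero fixed vectors, and put $\theta:=\max_{g\in S}\|gv-v\|$.

Every coset of $N$ has a representative of word length at most $\ell$. By Schreier's lemma, $N$ is generated by elements of length at most $2\ell+1$, so it contains a nonzero element $c$ of at most this length. Conjugating by the representatives shows that every $c\circ a$ has length at most $5\ell$.

Let $Z$ be the average over $a$ of the operators representing $c\circ a$. Then $\|Zv-v\|\le5\ell\theta$. Decomposing into characters of $N$ and using \eqref{eq:bias}, we see that $Z$ has norm at most $1/2$ on the orthogonal complement of the $N$-fixed vectors. Hence $v$ is within $10\ell\theta$ of an $N$-fixed vector. Every element of $N$ then moves $v$ by at most $20\ell\theta$, and every element of $G$ moves it by at most $21\ell\theta$. By \eqref{eq:far} and \cite{Hel},
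\[
\kappa^{-1}\le15\ell\le C(\log p)^C .
\]

\medskip
\textbf{Step 3: the two gaps.} The characters of $\Fp^{p+1}$ are eigenfunctions of $I-P$. A character that involves exactly $j$ coordinates has eigenvalue $j/(p+1)$, so $\lambda=1/(p+1)$. By interpolation, any $t+1$ coordinates of a uniform element of $N$ are independent and uniform. A nonconstant $N$-invariant character thus involves at least $t+2$ coordinates, and
\begin{equation}\label{eq:Ninv}
\Dir(f)\ge(t+2)\lambda\Var(f)\qquad\text{for every $N$-invariant }f .
\end{equation}
Since $(t+2)\lambda\le1$, this gives $\Lambda\ge(t+2)\lambda$.

\medskip
\textbf{Step 4: the phases.} Let $A$ be a phase with subgroup $H$, and let $f$ vanish outside $A$, with $\|f\|_\pi=1$.

Suppose first that $NH\ne G$. The set $NA$ is a union of $[NH:H]$ of the $[G:H]$ translates of $A$, so it has measure at most $1/2$. The function $\widetilde f(x):=(\E_{c\in N}f(x+c)^2)^{1/2}$ is $N$-invariant, vanishes outside $NA$, and has norm one. The triangle inequality gives $\Dir(\widetilde f)\le\Dir(f)$. By \eqref{eq:Ninv} and \eqref{eq:half}, $\Dir(f)\ge t\lambda/2$.

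Suppose next that $NH=G$. Then $H\cap N$ is a proper subspace of $N$ that is invariant under $\mathrm{SL}_2(\Fp)$. It is trivial by Step 1, and hence $\pi(A)\le p^{-(t+1)}$. The logarithmic Sobolev inequality for the complete graph and its tensorization \cite[Theorem A.1 and Lemma 3.2]{DSC} state that
\[
\Dir(f)\ge\frac{1-2/p}{(p+1)\log(p-1)}\,\Ent(f^2),\qquad\text{where}\quad\Ent(f^2):=\E(f^2\log f^2).
\]
By Jensen's inequality, $\Ent(f^2)\ge\log(1/\pi(A))\ge(t+1)\log p$. So again $\Dir(f)\ge t\lambda/2$.

We have shown that $\min\{\Lambda,\beta\}/\lambda\ge t/2$. Together with Step 2, this proves the proposition.
\end{proof}

\begin{remark}
Two points remain open. First, Propositions \ref{prop:sharp} and \ref{prop:RS} treat the factors $\kappa^{-2}$ and $L$ in separate families, and we do not know whether their product is needed for all relative sizes of the two. Second, $M$ has the same order as $L$ in the cyclic and Reed--Solomon examples, but we have not proved that $M$ can be replaced by $CL$ in Theorem \ref{thm:transitive} for every group.
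\end{remark}

\end{document}
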